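# Sparse Parities in Three Gradient Steps: A Short Proof of the Data × Width Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network that learns a sparse parity can make up for scarce data with extra neurons. Edelman, Goel, Kakade, Malach and Zhang (2023) proved an end-to-end form of this tradeoff: with $s$-sparse initialization, a two-layer ReLU network of width $O((n/s)^k)$ learns a $k$-parity of $n$ bits from $O(s^{k-1}n^2\log n)$ examples. Their proof analyzes one feature-learning step, and then trains the output layer using theorems on nonsmooth convex optimization and uniform convergence. We show that this second phase can be removed. For suitable hidden biases, the output-layer gradient already points to a classifier for the parity. Three gradient steps therefore suffice, and the trained network can be written down. The proof uses two binomial computations and the Hoeffding and Chernoff bounds.

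## 1 Introduction

Guarantees for neural feature learning tend to come in two parts. First, an early gradient step is shown to produce useful features. Second, one constructs a good linear predictor on these features, shows that gradient descent competes with it, and shows that the result generalizes. The second part is especially laborious in offline learning, where the features depend on the same sample that trains the predictor. This raises a question: *once the features have been found, is there anything left to optimize?*

We consider this question for the main theorem of Edelman et al. (2023), their end-to-end guarantee for offline parity learning from an "over-sparse" initialization. We make two contributions.

**The frontier in three steps.** We prove their theorem by updating the hidden weights, the output weights and the output bias once each. The sparsity, width and sample size are those of the original statement.

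**Informal Theorem.** *Fix an even $k$, and let $s=\Omega(1/\epsilon^2)$ be odd. An $s$-sparsely initialized two-layer ReLU network of width $\Theta((n/s)^k)$, trained on $\Theta(s^{k-1}n^2\log n)$ examples of an $(n,k)$-parity, has population hinge loss at most $\epsilon$ after three gradient steps, with probability $0.99$.*

**A sign argument in place of optimization.** Let $z$ be the sum of the relevant bits. The correlation of the label with $\max(z-t,0)$ changes sign between consecutive values of $z$. By placing the thresholds $t$ near these zeros, we obtain correlations that alternate in sign and decay geometrically. One gradient step copies them into the output weights. The largest threshold that an input crosses then determines the sign of the output, and that sign is the label.

### 1.1 Related work

**Learning parities through a Fourier gap.** Barak et al. (2022) observed that the initial gradient of a ReLU neuron consists of Fourier coefficients of majority, whose sizes reveal the relevant coordinates. Edelman et al. (2023) applied this to sparse neurons, with negative biases to silence the unlucky ones. Our first step follows their argument, which we prove again in full. The formula for the coefficients is classical (Titsworth, 1962), and our derivation follows O'Donnell (2014, Section 5.3).

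**Training the output layer.** The two-part template appears in Daniely and Malach (2020), in both neural network papers above, and in the general framework of Shi et al. (2023). That parity is a linear combination of ReLUs of $z$ is folklore. The closest precedent for our second step is due to Abbe et al. (2024). They learn almost-full parities with one output-layer step on the correlation loss, and their analysis also turns on the correlation of a parity with a biased ReLU. It averages over polynomially many random sign vectors, whereas ours uses learned features and a dominant threshold.

**Other resource tradeoffs.** Kou et al. (2024) match the statistical query bound for sparse parity using online sign-SGD. Singh et al. (2026) trade width against gradient precision for support recovery in an oracle model. These results concern different learning algorithms from the one studied here.

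## 2 Background

### 2.1 Parities, and two tail bounds

Fix an even $k\ge2$ and an unknown set $S\subseteq[n]$ of size $k$. An example from the parity distribution $\mathcal D$ is a uniform $x\in\{\pm1\}^n$ with label $y=\chi_S(x)=\prod_{i\in S}x_i$. Put $z=\sum_{i\in S}x_i$. Since $k$ is even,
$$y=(-1)^j\quad\text{whenever}\quad |z|=k-2j .$$
We write $\mathbb E$ for the expectation over a fresh example, and $\widehat{\mathbb E}$ for the average over a training set of $m$ independent examples. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $k$.

We use two standard inequalities.

- **Hoeffding.** If $X_1,X_2,\dots$ are independent and $|X_i|\le M_i$, then $\sum_iX_i$ deviates from its mean by $a$ or more with probability at most $2\exp\big(-a^2/(2\sum_iM_i^2)\big)$.
- **Chernoff.** A binomial variable with mean $\mu$ lies outside $[\mu/2,3\mu/2]$ with probability at most $2e^{-\mu/12}$.

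### 2.2 Notation for networks and training

We work in the model of Edelman et al. (2023, Appendix B.2.2). The network is
$$f(x)=\sum_{\nu=1}^r u_\nu\,\sigma(\langle w_\nu,x\rangle+b_\nu)+\beta,\qquad \sigma(a)=\max(a,0).$$
Its population and empirical hinge losses are $L_{\mathcal D}(f)=\mathbb E\,\sigma(1-yf(x))$ and $\widehat L(f)=\widehat{\mathbb E}\,\sigma(1-yf(x))$. A gradient step replaces each parameter $p$ by
$$(1-\lambda)\,p-\eta\,\partial_p\widehat L .$$
As in their model, the learning rate $\eta$ and weight decay $\lambda$ may depend on the iteration, on the layer, and on whether $p$ is a weight or a bias. We call these choices the *schedule*. Every step uses the same training set, and $f_T$ denotes the network after $T$ steps.

The *$s$-sparse initialization* sets $\beta=0$ and draws $r/2$ independent pairs of neurons. The two neurons of a pair share a weight vector $\mathbf 1_A$, for a uniform $s$-element set $A\subseteq[n]$. They also share a bias, drawn independently and uniformly from a finite *grid*. Their output weights are $+1$ and $-1$, so that $f_0\equiv0$.

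## 3 Theory

### 3.1 Upper bound: the data × width frontier

**Theorem 1.** *For every even $k\ge2$ there are constants $c_1,c_2,c_3$ and a bias grid, all depending only on $k$, with the following property. Let $\epsilon,\delta\in(0,1/2)$, and suppose that:*

1. *the sparsity $s$ is odd, with $c_1/\epsilon^2\le s\le n$;*
2. *the width $r$ is even, with $r\ge c_2(n/s)^k\log(1/\delta)$;*
3. *the sample size satisfies $m\ge c_3\,s^{k-1}n^2\log(nr/\delta)$;*
4. *the number of iterations satisfies $T\ge3$.*

*Then there is a schedule, depending only on $n,k,s,r$, such that for every $(n,k)$-parity distribution $\mathcal D$, gradient descent from the $s$-sparse initialization achieves $L_{\mathcal D}(f_T)\le\epsilon$ with probability at least $1-\delta$.*

To recover the theorem in Section 3.2.1 of Edelman et al., take $\delta=0.01$ and $r=\Theta((n/s)^k)$. Then $\log(nr/\delta)=O(\log n)$, and their condition $T\ge c_4/\epsilon^2$ implies ours already with $c_4=1$. Theorem 1 also implies the version for general $\delta$ in their appendix.

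*Proof sketch.* Call a neuron *good* if its initial support contains $S$. The first step silences every other neuron, and turns each good one into an approximate multiple of $\sigma(\pm z-t)$. The second step makes each output weight proportional to its neuron's correlation with the label. With our thresholds, the output is then close to a function that vanishes at $z=0$ and has the correct sign, with margin $4$, elsewhere. So essentially only the examples with $z=0$ still contribute to the gradient. They all have the same label, and the third step moves the output bias towards it. Appendix A gives the complete proof.

**Remarks on the simplification.** After the first step, the original proof obtains a comparator by inverting an interpolation matrix. It then regularizes the empirical loss, applies the last-iterate theorem of Shamir and Zhang (2013), bounds the norm of that iterate, and invokes a Rademacher complexity bound (Shalev-Shwartz and Ben-David, 2014, Theorem 26.12). Along the way, it transfers losses among three feature maps. We replace all of this by one identity (Lemma 3) and the direct evaluation of two gradients.

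**Remarks on the free parameters.** The original statement leaves the schedule and the bias values to be chosen in the proof, and these are the only choices that we change. The grid needs some adjustment in any case: the one printed in their appendix has $k/2-1$ values, and is empty for $k=2$. Ours has $k/2$ values. Our learning rates are zero after the third step, but Appendix A.3 shows that small positive rates on the output layer also work. It further shows that sparsity $s=\Omega(\log(1/\epsilon))$ is enough.

## 4 Conclusion

The data × width frontier for sparse parities can be established by computing three gradients. Sparse initialization and the Fourier gap supply the features, and the alternating signs of parity supply the output weights.

**Limitations.** The biases and the schedule are designed for the analysis, and we have not optimized the dependence on $k$. Edelman et al. also give a statistical query lower bound and a partial, one-step result for $s<k$. Those are separate statements, which we do not treat.

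# Appendix

## A Proofs

### A.1 Warmup: two binomial computations

The first computation describes the gradient of the hidden layer.

**Lemma 2.** *Let $s>k$ be odd. For $|A|=s$, put $G_A(x)=\mathbb 1\{\sum_{i\in A}x_i>0\}$ and $g_A=\mathbb E[y\,G_A(x)\,x]$. There are numbers $\alpha,\alpha'$, depending only on $k$ and $s$, with $|\alpha|=\Theta(s^{-(k-1)/2})$, $|\alpha|\le1$ and $|\alpha'/\alpha|=O(1/s)$, such that*
$$g_A=\alpha\mathbf 1_S+\alpha'\mathbf 1_{A\setminus S}\ \text{ if } S\subseteq A,\qquad\quad \|g_A\|_1\le|\alpha|\ \text{ otherwise.}$$

*Proof.* Coordinate $i$ of $g_A$ is $\mathbb E[G_A\chi_U]$, where $U=S\triangle\{i\}$ has size $k\pm1$. This vanishes unless $U\subseteq A$.

Suppose that $U\subseteq A$, and write $|U|=2d+1$ and $s=2h+1$. Fix $l\in U$. Averaging $x_lG_A(x)$ over $x_l$ gives $1/2$ if the other $2h$ bits in $A$ sum to zero, and gives $0$ otherwise. When they sum to zero, we have the polynomial identity
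$$\prod_{l'\in A\setminus\{l\}}(1+x_{l'}X)=(1-X^2)^h .$$
Compare the coefficients of $X^{2d}$. By symmetry, each product of $2d$ of these bits has conditional mean $(-1)^d\binom hd/\binom{2h}{2d}$. Hence
$$\mathbb E[G_A\chi_U]=\xi_d:=\frac{(-1)^d}{2}\cdot\frac{\binom{2h}{h}}{4^h}\cdot\frac{\binom hd}{\binom{2h}{2d}},\qquad |\xi_d|=\Theta(s^{-d-1/2}),$$
where we used $\binom{2h}{h}4^{-h}=\Theta(h^{-1/2})$.

Taking $\alpha=\xi_{k/2-1}$ and $\alpha'=\xi_{k/2}$ gives the first case. If $S\not\subseteq A$, then $S\triangle\{i\}\subseteq A$ forces $S\setminus A=\{i\}$. So at most one coordinate of $g_A$ is nonzero, and it equals $\alpha$. ∎

The second computation describes the gradient of the output layer. Put $\kappa=2^{-k}k^{-2}$ and $\gamma=\kappa^2/(8k^2)$. For $0\le j<k/2$, define the thresholds
$$t_j=k-2j-\theta_j,\qquad\text{where}\quad \theta_j=\frac{2j}{k-1}+\frac{\gamma^j}{k^2}.$$
Since $\frac{k-2}{k-1}+\frac1{k^2}\le1-\frac1k$, we have
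$$\kappa\le\theta_j\le1-\tfrac1k\qquad\text{and}\qquad 1+\tfrac1k\le t_j<k. \tag{1}$$

**Lemma 3.** *For $0\le j<k/2$ and either sign,*
$$\mathbb E[y\,\sigma(\pm z-t_j)]=(-1)^j\,\kappa\binom{k-1}{j}\gamma^j .$$

*Proof.* The map $x\mapsto-x$ preserves $y$, so it suffices to treat the sign $+$. Conditioning on $z=k-2l$ gives
$$2^k\,\mathbb E[y\,\sigma(z-t_j)]=\sum_{l=0}^j(-1)^l\binom kl\big(\theta_j+2(j-l)\big).$$
This is the coefficient of $X^j$ in
$$(1-X)^k\Big(\frac{\theta_j}{1-X}+\frac{2X}{(1-X)^2}\Big)=\theta_j(1-X)^{k-1}+2X(1-X)^{k-2},$$
which equals $(-1)^j\binom{k-1}{j}\big(\theta_j-\frac{2j}{k-1}\big)$. Now substitute the value of $\theta_j$. ∎

### A.2 End-to-end result

*Proof of Theorem 1.* We take $c_1$ large, so that $s$ exceeds any required constant depending on $k$.

Use the grid $\{-t_j/k:0\le j<k/2\}$, which lies in $(-1,0)$ by (1). A pair, and each of its neurons, has *level* $j$ if its bias is $-t_j/k$. It is *good* if its support $A$ contains $S$. The expected number of good pairs at each level is
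$$\mu=\frac rk\prod_{l=0}^{k-1}\frac{s-l}{n-l}\ \ge\ \frac rk\Big(\frac s{2n}\Big)^k .$$
Let $q=\Pr[z=0]=2^{-k}\binom{k}{k/2}$. The schedule is as follows, with all unlisted rates and decays equal to zero.

| Step | Learning rate | Weight decay |
|---|---|---|
| 1 | $\eta_1=1/(k\lvert\alpha\rvert)$ on the $w_\nu$ | $\lambda=1$ on the $w_\nu$ and the $u_\nu$ |
| 2 | $\eta_2=4/(\mu\gamma^{k/2})$ on the $u_\nu$ | none |
| 3 | $\eta_3=2/q$ on $\beta$ | none |

**Two likely events.** Put $\tau=|\alpha|/(kn)$, so that $\tau\le1/n\le1/s$. Consider the following events.

- **(E1)** Every level has between $\mu/2$ and $3\mu/2$ good pairs. In particular, there are at most $k\mu$ good pairs in total.
- **(E2)** We have $|\widehat{\mathbb E}H-\mathbb EH|\le\tau$ for each of these functions $H$: the coordinates of $y\,G_A(x)\,x$, for every drawn support $A$; the products $x_ix_{i'}$; and the indicators of the $k+1$ values of $z$.

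By Chernoff, (E1) fails with probability at most $ke^{-\mu/12}$. Given the initialization, (E2) concerns at most $(nr)^2$ fixed functions bounded by $1$. By Hoeffding, it fails with probability at most $2(nr)^2e^{-m\tau^2/2}$. Since $\tau^{-2}=O(s^{k-1}n^2)$, both bounds are at most $\delta/2$ for suitable $c_2,c_3$. Assume (E1) and (E2). The rest of the proof is deterministic.

**Step 1: the features.** Since $f_0\equiv0$, the derivative of the loss with respect to the output is $-y$ on every example. Also, $\sum_{i\in A}x_i$ is an odd integer and the biases lie in $(-1,0)$, so a neuron with support $A$ is active exactly when $G_A(x)=1$.

The step therefore sets every output weight to zero, and gives the two neurons of a pair the weight vectors $\pm v_A/k$, where
$$v_A=\widehat{\mathbb E}[y\,G_A(x)\,x]/\alpha,\qquad \|v_A-g_A/\alpha\|_\infty\le\frac1{kn}\quad\text{by (E2)}.$$
A neuron $\nu$ of level $j$ now computes $\phi_\nu/k$, where $\phi_\nu(x)=\sigma(\pm\langle v_A,x\rangle-t_j)$.

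If $\nu$ is not good, then Lemma 2 and (1) give $\|v_A\|_1\le1+1/k\le t_j$. Hence $\phi_\nu\equiv0$.

If $\nu$ is good, let $\psi_\nu=\sigma(\pm z-t_j)$, with the same sign as in $\phi_\nu$, and let $e_A=v_A-\mathbf 1_S$. Then $|\phi_\nu-\psi_\nu|\le|\langle e_A,x\rangle|$, and Lemma 2 gives
$$\|e_A\|_2\le\sqrt s\,|\alpha'/\alpha|+\frac1{k\sqrt n}=O(s^{-1/2}).$$
For every vector $e$, even one that depends on the sample, we have $\mathbb E\langle e,x\rangle^2=\|e\|_2^2$ and, by (E2),
$$\widehat{\mathbb E}\langle e,x\rangle^2\le\|e\|_2^2+\tau\|e\|_1^2\le2\|e\|_2^2 .$$
By Cauchy–Schwarz,
$$\mathbb E|\phi_\nu-\psi_\nu|+\widehat{\mathbb E}|\phi_\nu-\psi_\nu|=O(s^{-1/2}). \tag{2}$$

**Step 2: the output weights.** Since $f_1\equiv0$, this step sets $u_\nu=\eta_2a_\nu/k$, where $a_\nu=\widehat{\mathbb E}[y\phi_\nu]$. We compare the resulting network with a function $F$ of $z$ alone:
$$f_2=\frac{\eta_2}{k^2}\sum_{\nu\text{ good}}a_\nu\phi_\nu,\qquad\quad F:=\frac{\eta_2}{k^2}\sum_{\nu\text{ good}}a_\nu\psi_\nu .$$

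Each $y\psi_\nu$ is a function of $z$ bounded by $k$, so (2) and (E2) give $a_\nu=\mathbb E[y\psi_\nu]+O(s^{-1/2})$. For large $c_1$, the error is at most $\kappa\gamma^{k/2}/2$. Since $\kappa\le\kappa\binom{k-1}j\le\frac12$, Lemma 3 yields
$$\tfrac12\kappa\gamma^j\le(-1)^ja_\nu\le\gamma^j\qquad\text{for every good $\nu$ of level $j$.} \tag{3}$$
The two sums have at most $2k\mu$ terms, with $|a_\nu|\le1$ and $\eta_2=O(1/\mu)$. So (2) implies
$$\mathbb E|f_2-F|+\widehat{\mathbb E}|f_2-F|=O(s^{-1/2}). \tag{4}$$

We now evaluate $F$. If $z=0$, then $F=0$. Otherwise $|z|=k-2j$ for some $j<k/2$, and $y=(-1)^j$. In a good pair of level $l$, one of the two $\psi_\nu$ vanishes and the other equals $\sigma(|z|-t_l)$. By (1), this value is $0$ for $l<j$, at least $\kappa$ for $l=j$, and at most $k$ for $l>j$. By (E1) and (3), level $j$ outweighs all the others:
$$yF\ \ge\ \frac{\eta_2}{k^2}\Big(\frac\mu2\cdot\frac{\kappa\gamma^j}2\cdot\kappa\;-\;k\mu\cdot\gamma^{j+1}\cdot k\Big)=\eta_2\,\mu\,\gamma^{j+1}\ \ge\ 4. \tag{5}$$
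The equality uses $\kappa^2=8k^2\gamma$.

**Step 3: the output bias.** Let $y_0=(-1)^{k/2}$ be the label of the inputs with $z=0$. Consider a training example with $|f_2-F|<1$. If $z=0$, then $yf_2<1$. If $z\ne0$, then $yf_2>3$ by (5). In both cases, the derivative of its loss with respect to $\beta$ is $-y_0\mathbb 1\{z=0\}$.

By (4) and Markov's inequality, the remaining examples form an $O(s^{-1/2})$ fraction of the sample, and each has derivative of magnitude at most $1$. Using (E2), the step therefore sets
$$\beta=\eta_3\big(y_0q+O(s^{-1/2})\big)=2y_0+O(s^{-1/2}).$$
For large $c_1$, this gives $\frac32\le y_0\beta\le\frac52$.

It follows that $y(F+\beta)\ge\frac32$ on every input: use $F=0$ when $z=0$, and (5) otherwise. Since $f_3=f_2+\beta$,
$$\sigma(1-yf_3)\ \le\ \sigma\big(|f_2-F|-\tfrac12\big)\ \le\ |f_2-F| . \tag{6}$$
By (4), $L_{\mathcal D}(f_3)=O(s^{-1/2})$, which is at most $\epsilon$ when $s\ge c_1/\epsilon^2$ and $c_1$ is large. Finally, $f_T=f_3$ for all $T\ge3$. ∎

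### A.3 Further consequences

The following remarks are not needed for Theorem 1. Each holds on the events (E1) and (E2).

**Identifying the coordinates.** By Step 1 and (3), the neurons of $f_3$ with nonzero output weight are exactly the good ones. For these, $\|e_A\|_\infty<1/2$ when $c_1$ is large. So in any such neuron, the $k$ incoming weights of largest magnitude are those indexed by $S$.

**Continuing to train.** For a good neuron, $\|v_A\|_1\le k+s|\alpha'/\alpha|+1/k=O(1)$, so $\phi_\nu=O(1)$ everywhere. A further output-layer step with rate $\eta$ and no decay thus changes the network by $O(\mu\eta)$ at every input. If the later rates sum to at most $c/\mu$, for a small constant $c$, the total change is at most $1/2$. The margin of $3/2$ absorbs this change, and the loss at each input remains at most $|f_2-F|$.

**Logarithmic sparsity.** By Step 2, $|f_2-F|$ is at most a constant $C$ times the average of $|\langle e_A,x\rangle|$ over the good pairs. Apply convexity of $\sigma$ to the middle term of (6), and then Hoeffding's inequality with $\|e_A\|_2^2=O(1/s)$:
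$$L_{\mathcal D}(f_3)\le\max_{A\text{ good}}\mathbb E\,\sigma\big(C|\langle e_A,x\rangle|-\tfrac12\big)\le\int_{1/2}^\infty2e^{-\Omega(a^2s)}\,da=O\big(e^{-\Omega(s)}\big).$$
Up to (6), the proof needed only that $s$ exceed a constant. Hence Theorem 1 remains true with $c_1\log(1/\epsilon)$ in place of $c_1/\epsilon^2$.
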